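# ONE DECISION VARIABLE IS ENOUGH: UNIVERSALITY AND A COMPLEXITY DICHOTOMY FOR DISTRIBUTIONALLY FAVORABLE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally Favorable Optimization (DFO) handles endogenous outliers in a two-stage stochastic program by averaging only the best scenario costs. This model, the Favorable Conditional Value-at-Risk (FCVaR), is solved as a mixed-integer program with one binary variable per scenario. The two models that motivated it, least trimmed squares and chance constrained programming, take polynomial time when the number of decision variables is fixed. We show that FCVaR gains nothing from this restriction. Every mixed-binary linear program with $N$ binary variables and a cardinality constraint can be written, with the same optimal value, as a favorable two-stage linear program with $N$ scenarios and *one* first-stage variable. The one-variable problem is therefore NP-hard, and it stays hard on i.i.d. samples. Under the strong exponential time hypothesis, enumerating the outlier sets is essentially optimal. We then classify all risk measures that average quantiles against a density and finitely many atoms. If the density is nondecreasing, the problem is polynomial in every fixed dimension. Otherwise it is NP-hard in dimension one. Finally, in fixed dimension, the optimal FCVaR value can be matched in polynomial time by discarding one additional scenario.

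**Key words.** Distributionally Favorable Optimization; Two-stage Stochastic Programming; Risk Measures; Computational Complexity

## 1 Introduction.

Consider a two-stage stochastic linear program with first-stage decision $x\in\mathcal X\subseteq\mathbb R^n$ and $N$ equally likely scenarios. The cost of scenario $i$ is

$$Q_i(x)=\min_{w\in\mathcal W}\left\{(g^i)^\top w:\ T^ix+W^iw\ge d^i\right\},\tag{1.1}$$

with $Q_i(x)=+\infty$ if the second stage is infeasible. A few scenarios may be very costly or infeasible, and which ones these are depends on $x$. Jiang and Xie [8] call them *endogenous outliers* and propose Distributionally Favorable Optimization (DFO) to limit their effect.

Their main model is the Favorable Conditional Value-at-Risk (FCVaR). Let $k=N\varepsilon$ be an integer, let $h=N-k\ge1$, and sort the costs as $Q_{(1)}(x)\le\dots\le Q_{(N)}(x)$. The FCVaR problem is

$$v^*=\min_{x\in\mathcal X}\frac1h\sum_{j\in[h]}Q_{(j)}(x)=\min_{S\subseteq[N],\,|S|=h}\ \min_{x\in\mathcal X}\frac1h\sum_{i\in S}Q_i(x).\tag{1.2}$$

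In [8], problem (1.2) is solved with $N$ binary variables, even when $N$ is much larger than $n$. Yet the outliers are determined by $x$. This paper asks whether a small first stage makes the search over outliers easy, both for FCVaR and for its alternatives. We use the following standing assumption.

**Assumption 1.** *The sets $\mathcal X$ and $\mathcal W$ are nonempty polytopes given by linear inequalities, and all data are rational.*

The size of the second stage is part of the input. First-stage costs and constants are included in (1.1) through second-stage variables fixed to $x$ and to $1$.

### 1.1 Motivating Examples.

The first example explains why one would expect a positive answer.

**Example 1. Least Trimmed Squares and Chance Constraints.** Let $n=1$. In least trimmed squares (LTS), the costs are parabolas. Two distinct parabolas cross at most twice, so only $O(N^2)$ outlier sets need to be examined. In a chance constraint, each condition $Q_i(x)\le t$ describes an interval, however complicated $Q_i$ is. Hence at most $4N+1$ sets of violated scenarios occur. ⋄

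The second example shows the mechanism that defeats this expectation.

**Example 2. Discarding a Scenario Cancels a Convex Term.** Let $\mathcal X=[-1,1]$, $N=2$, $k=1$, and $Q_{1,2}(x)=\max\{|x|,1/2\}\pm x$. The FCVaR equals $(1/2-|x|)_+$. It vanishes on two separate intervals, one for each choice of outlier. Both costs have kinks at $\pm1/2$. They therefore stay convex if small convex functions are added on the two intervals and joined linearly in between. In particular, each interval can hold a small copy of the same example. ⋄

### 1.2 Literature Review.

The work [8] introduces FCVaR together with the Winsorized CVaR (WCVaR) and the Huber-skip CVaR (HCVaR), and gives mixed-integer formulations of all three. Its sequel [9] studies the tractability and mixed-integer convex representability of DFO. It proves hardness by reductions, such as set partition and norm maximization, in which the dimension of the decision or of the uncertainty grows.

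LTS and chance constrained linear programs are also NP-hard in growing dimension [3, 13]. In fixed dimension both are polynomial: see [15] for LTS and [14] for the enumeration of bases that handles violated constraints. Low-dimensional algorithms for sums of truncated convex functions appear in [11]. Nondecreasing weights on the sorted costs give spectral risk measures [1], which need only one linear program [17].

Our reductions build on several known ideas. A linear program with one parameter can have exponentially many breakpoints [16], and iterated tent maps produce such functions compactly [22]. Pardalos and Vavasis [19] used rapidly growing coefficients to prove that quadratic programming with one negative eigenvalue is NP-hard. Sugishita and Carvalho [21] proved that bilevel linear programming is NP-hard with one upper-level variable. These last two results are the closest to ours in spirit. Their objectives can subtract a convex function, whereas a risk measure is nondecreasing in every scenario cost. The new step here is to obtain the cancellation from the choice of outliers alone, at the price of one scenario per binary variable.

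Our algorithms use the Helly-type basis argument of [2, 4, 14], matroid intersection [6], and geometric rounding of objective values as in [18].

### 1.3 Summary of Contributions.

- **Universality.** The mixed-integer formulation of [8] has a converse. Problem (1.2) with $n=1$ expresses every mixed-binary linear program with $N$ binary variables of which $k$ are zero (Theorem 2.2). This gives essentially tight lower bounds on running time and on the number of integer variables. It also gives hardness on i.i.d. data.
- **Dichotomy.** For arbitrary weights on the sorted costs, we bound the complexity from both sides by the number of weights that must be deleted to leave a nondecreasing sequence (Theorem 3.1). This yields the classification in Theorem 3.3.
- **One more outlier.** For fixed $n$, one can find in polynomial time a decision whose FCVaR with $k+1$ outliers is at most the optimal FCVaR with $k$ outliers (Theorem 4.1).

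Table 1 lists the consequences for common models.

*Table 1: Two-stage linear programs with $n$ first-stage variables.*

| Objective | Complexity |
|---|---|
| Expectation, CVaR, spectral measures | One linear program (known) |
| A spectral measure mixed with a fixed number of quantiles | Polynomial for fixed $n$ |
| FCVaR, WCVaR, In-CVaR with upper level below one | NP-hard for $n=1$ |
| HCVaR | Polynomial for $n=1$, NP-hard for $n=2$ |
| FCVaR with one additional outlier allowed | Polynomial for fixed $n$ |

**Organization.** Section 2 proves universality. Section 3 proves the dichotomy. Section 4 gives the algorithm with one more outlier, and Section 5 concludes.

**Notation.** We write $[N]=\{1,\dots,N\}$, $(t)_+=\max\{t,0\}$, and $\operatorname{clip}(t)=\min\{(t)_+,1\}$. The vector $1_S$ is the indicator of a set $S$, and $e_j$ is the $j$th unit vector. The encoding length of the input is $L$. We set $0\cdot\infty=0$.

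## 2 Favorable Two-stage Programs with One Variable Are Universal.

Consider a mixed-binary linear program

$$\min\left\{f^\top u:\ (z,u)\in\Pi,\ z\in\{0,1\}^M\right\},\tag{2.1}$$

where $\Pi\subseteq[0,1]^M\times\mathbb R^p$ is a nonempty rational polytope. For an integer $K\ge1$, define

$$V(z)=\min\left\{f^\top u+K\|z-z'\|_1:\ (z',u)\in\Pi\right\}.$$

This is the value of a linear program, and it is $K$-Lipschitz in the $\ell_1$ norm.

For binary $z$, the penalty is affine in $z'$, so the minimum is attained at a vertex of $\Pi$. Vertices have polynomial encoding length [20], so at a vertex $\|z-z'\|_1$ is either zero or at least $2^{-\operatorname{poly}(L)}$. We can therefore fix a $K$ of polynomial length with the following property. If the binary vector $z$ is feasible in (2.1), then $V(z)$ is its best objective value. Otherwise $V(z)>\max_\Pi f^\top u$. It thus suffices to encode the values of $V$ at binary points.

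### 2.1 A Linear Program That Reads Bits from One Number.

For $x\in[-1,1]$, let $r_1(x)=x$ and, for $a\in[M]$,

$$y_a(x)=\max\{|r_a(x)|,\tfrac12\},\qquad z_a(x)=\operatorname{clip}\left(\tfrac12-r_a(x)\right),\qquad r_{a+1}(x)=4y_a(x)-3.$$

All $r_a(x)$ lie in $[-1,1]$. Let $\mathcal Y(x)$ be the polytope of all $(y,z,r)$ with $y,z\in[0,1]^M$ and

$$r_1=x,\qquad r_{a+1}=4y_a-3,\qquad y_a-r_a\ge z_a,\qquad y_a+r_a\ge1-z_a\qquad(a\in[M]).\tag{2.2}$$

**Lemma 2.1.** *(i) For each $S\subseteq[M]$ there is $x_S\in[-1,1]$ with $r_a(x_S)\le-1/2$ for $a\in S$ and $r_a(x_S)\ge1/2$ for $a\notin S$. In particular, $z(x_S)=1_S$ and $y_a(x_S)=|r_a(x_S)|$.*

*(ii) Suppose that $q_M\ge3K$ and $q_a\ge16q_{a+1}$ for $a<M$. Then, for every $x\in[-1,1]$, the point $(y(x),z(x),r(x))$ belongs to $\mathcal Y(x)$ and minimizes $q^\top y+V(z)$ over it.*

*Proof.* (i) Start from $r_{M+1}=1$ and work backward, setting $r_a=\pm(r_{a+1}+3)/4$ with the minus sign exactly when $a\in S$. Then $|r_a|\in[1/2,1]$ and $r_{a+1}=4|r_a|-3$. Take $x_S=r_1$.

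(ii) The two inequalities in (2.2) say that $y_a\ge\frac12+|z_a-(\frac12-r_a)|$. For $z_a\in[0,1]$, this is equivalent to

$$s_a:=y_a-\max\{|r_a|,\tfrac12\}\ \ge\ \left|z_a-\operatorname{clip}(\tfrac12-r_a)\right|.$$

Hence $(y(x),z(x),r(x))$ is feasible.

Take any feasible $(y,z,r)$ and put $\Delta_a=|r_a-r_a(x)|$. Then

$$y_a-y_a(x)\ge s_a-\Delta_a,\qquad |z_a-z_a(x)|\le s_a+\Delta_a,\qquad \Delta_{a+1}\le4(s_a+\Delta_a).$$

Since $\Delta_1=0$, we get $\Delta_a\le\sum_{b<a}4^{a-b}s_b$. Together with $q_a\le16^{b-a}q_b$, this gives $\sum_aq_a\Delta_a\le\frac13\sum_bq_bs_b$. Because $K\le q_a/3$, the objective at $(y,z,r)$ exceeds that at $(y(x),z(x),r(x))$ by at least

$$\sum_a\left[(q_a-K)s_a-(q_a+K)\Delta_a\right]\ge\left(\frac23-\frac49\right)\sum_aq_as_a\ge0.\qquad\square$$

The linear program thus evaluates $V$ at every binary point as $x$ moves along $[-1,1]$. These values are buried under the much larger convex term $q^\top y(x)$, which we now cancel.

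### 2.2 The Universality Theorem.

**Theorem 2.2.** *Given (2.1) and $h\in[M]$, one can construct in polynomial time $M$ scenarios of the form (1.1), with $\mathcal X=[-1,1]$, such that*

$$\min_{x\in[-1,1]}\frac1h\sum_{i\in S}Q_i(x)=V(1_S)\qquad\text{for every }S\subseteq[M]\text{ with }|S|=h.\tag{2.3}$$

*The scenarios differ only in their cost vectors, and each is feasible for every $x$. In particular, with $N=M$, problem (1.2) has the same optimal value and the same optimal sets $S$ as (2.1) with the constraint $\sum_az_a=h$, whenever the latter is feasible.*

*Proof.* The proof has two steps.

**Step I.** Let $B=48h$, let $A_a=KB^{M+1-a}$ for $a\in[M]$, and let $A_{M+1}=0$. Define

$$Q_i(x)=\min_{(y,z,r)\in\mathcal Y(x)}\Big\{V(z)+\sum_{a\in[M]}A_a(y_a-r_a)+2hA_ir_i\Big\}.$$

After inserting the definition of $V$, this is a linear program of polynomial size with bounded variables.

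Substitute $r_1=x$ and $r_{a+1}=4y_a-3$ in the objective. The resulting coefficient $q_a$ of $y_a$ satisfies $|q_a-A_a|\le8hA_{a+1}\le A_a/2$. Thus $q_a/q_{a+1}\ge B/3\ge16$ and $q_M=A_M\ge3K$. By Lemma 2.1(ii),

$$Q_i(x)=G(x)+2hA_ir_i(x),\qquad G(x):=V(z(x))+\sum_aA_a\big(y_a(x)-r_a(x)\big).\tag{2.4}$$

The same argument shows that $G$ is itself the value of a linear program.

**Step II.** For any $S\subseteq[M]$, put $G_S(x)=G(x)+2\sum_{i\in S}A_ir_i(x)$. By (2.2) and the Lipschitz property of $V$,

$$\begin{aligned}G_S(x)&=V(z(x))+\sum_{a\in S}A_a\big(y_a(x)+r_a(x)\big)+\sum_{a\notin S}A_a\big(y_a(x)-r_a(x)\big)\\&\ge V(z(x))+A_M\|z(x)-1_S\|_1\\&\ge V(1_S)+(A_M-K)\|z(x)-1_S\|_1.\end{aligned}\tag{2.5}$$

At $x=x_S$, both sums vanish and $z(x)=1_S$. Hence

$$\min_{x\in[-1,1]}G_S(x)=V(1_S).\tag{2.6}$$

When $|S|=h$, (2.4) shows that $G_S=\frac1h\sum_{i\in S}Q_i$. This proves (2.3). □

The big-M formulation in [8, Section 2.3] turns (1.2) into a program of the form (2.1) with a cardinality constraint. The two problem classes are therefore equivalent. In particular, every instance of (1.2) reduces in polynomial time to an instance with the same $N$ and $k$ and with $n=1$.

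### 2.3 Consequences for Algorithms and Formulations.

Problem (1.2) can be solved by $\binom Nk\le\min\{2^N,N^k\}$ linear programs. We compare this bound with the exponential time hypothesis (ETH) and its strong form (SETH) [7]. We use two standard consequences. Under SETH, satisfiability of CNF formulas with $N$ variables has no $(2-\eta)^N\operatorname{poly}(L)$ algorithm for any $\eta>0$. Under ETH, $k$-clique has no $\phi(k)L^{o(k)}$ algorithm for any computable $\phi$ [5].

**Corollary 2.3.** *The following hold for problem (1.2) with $n=1$.*

*(i) For each fixed rational $\varepsilon\in(0,1)$, it is NP-hard to distinguish $v^*=0$ from $v^*=1$.*

*(ii) With $k$ part of the input, there is no $(2-\eta)^N\operatorname{poly}(L)$ algorithm under SETH, and no $\phi(k)L^{o(k)}$ algorithm under ETH.*

*(iii) For all $N$ and $k<N$, there is an instance for which every mixed-integer convex formulation of the epigraph of the objective has at least $\log_2\binom Nk$ integer variables.*

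*Proof.* (i) Given a CNF formula with $m$ variables, choose $N=O(m)$ such that $N\varepsilon$ is an integer and $\min\{k,h\}\ge m$. Represent its literals by $z_j$ and $1-z_j$ for $j\in[m]$. In (2.1), minimize $t\in[0,1]$ subject to the constraint that, for every clause, $t$ plus the sum of its literals is at least one. Every assignment extends to a vector in $\{0,1\}^N$ with $h$ ones. Now apply Theorem 2.2.

(ii) For SETH, use the same program with $N=m$, try every $h\in[N]$, and check the zero assignment separately. For ETH, take a graph on $[N]$, let $f=0$, and impose $z_i+z_j\ge1$ for all distinct nonadjacent $i,j$. Then $v^*=0$ exactly when the $k$ outliers can be chosen to form a clique.

(iii) Apply Theorem 2.2 with $V\equiv0$. Each point $(x_S,0)$ with $|S|=h$ lies in the epigraph. Let $\bar x$ be the midpoint of $x_S$ and $x_{S'}$, and let $a$ be the first index at which $S$ and $S'$ differ. The map $r_b\mapsto r_{b+1}$ is affine on $[1/2,1]$ and on $[-1,-1/2]$. By induction, $r_b(\bar x)$ is the average of $r_b(x_S)$ and $r_b(x_{S'})$ for all $b\le a$. Hence $|r_a(\bar x)|\le1/4$, so $z_a(\bar x)$ is fractional. By (2.5), the objective is positive at $\bar x$.

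We finish with the parity argument of [12]. With fewer than $\log_2\binom Nk$ integer variables, two of the points $(x_S,0)$ have lifts whose integer coordinates agree modulo two. The midpoint of these lifts is feasible, a contradiction. □

The scenarios in [8] are random samples. Since (2.3) holds for all subsets at once, sampling does not remove the difficulty.

**Corollary 2.4.** *Fix a rational $\varepsilon\in(0,1)$. From a CNF formula with $m$ variables, one can construct in polynomial time a sample size $N$ and a uniform distribution on scenarios with $n=1$ such that the following holds. With probability tending to one as $m\to\infty$, problem (1.2) on $N$ i.i.d. samples has $v^*=0$ if the formula is satisfiable, and $v^*=1$ otherwise.*

*Proof.* Choose $N=\Theta(m^3)$ with $N\ge m^3$ and $N\varepsilon$ an integer. Let $M=N^3$, and fix disjoint classes $I_1,\dots,I_m\subseteq[M]$ of size $mN^2$. In (2.1), introduce $u_j\in[0,1]$ with

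$$\max_{a\in I_j}z_a\le u_j\le\sum_{a\in I_j}z_a.$$

Impose the clause constraints of Corollary 2.3(i) on $u$, and minimize $t$. For $z=1_S$, the variable $u_j$ indicates whether $S$ meets $I_j$. So $V(1_S)$ is zero if this assignment satisfies the formula, and one otherwise.

Sample uniformly from the $M$ scenarios of Theorem 2.2 with $h=N-N\varepsilon$. Consider three events.

- The samples are distinct. This fails with probability at most $1/N$.
- Every class is sampled. This fails with probability at most $me^{-m}$.
- At most $\min\{k,h\}$ samples lie in the classes. Their expected number is $m^2$, so this fails with probability $O(1/m)$.

When all three hold, every assignment is realized by some $h$ samples. Take one sample from each class whose variable is true, and fill up with samples outside the classes. The claim follows from (2.3). □

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm estimates $v^*$ within $1/3$, with probability $3/4$, on i.i.d. samples from every distribution. Two further remarks describe the reach of Theorem 2.2.

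(i) *Wasserstein robustness does not help.* Translate the second-stage variables to be nonnegative. For a type-$\infty$ Wasserstein ball of $\ell_\infty$ radius $\theta$ on the cost vector, the robustified recourse function of [8, Theorem 4.1] adds $\theta$ to every cost coefficient. Subtracting $\theta$ from the data beforehand reproduces our instance.

(ii) *Two random right-hand sides suffice.* Represent scenario $i$ by $\xi^i=(i,i^2)$. Add a probability vector $\lambda$ with $\sum_j\lambda_j(j,j^2)=\xi$, which forces $\lambda=e_i$ in scenario $i$. Then minimize a new bounded variable $t$ subject to $t\ge(g^j)^\top w-D(1-\lambda_j)$ for all $j$, with $D$ large. The functions $Q_i$ are unchanged, and only $\xi$ is random. In contrast, with a single right-hand-side parameter the cost is convex in that parameter. The retained scenarios can then be taken consecutive, and $k+1$ linear programs suffice.

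## 3 A Dichotomy for Risk Measures.

Let $c\in\mathbb Q^N_+$ have entries summing to one, and consider

$$v^*(c)=\min_{x\in\mathcal X}\rho_c(x),\qquad\rho_c(x)=\sum_{j\in[N]}c_jQ_{(j)}(x).\tag{3.1}$$

Let $\kappa(c)$ be the least number of entries of $c$ whose deletion leaves a nondecreasing sequence. It equals zero for the expectation and CVaR, is at most one for a quantile, and equals $\min\{k,h\}$ for FCVaR.

**Theorem 3.1.** *Let $\kappa=\kappa(c)$.*

*(i) Given $c$ and a program (2.1) with $1\le M\le\kappa/2$, one can construct in polynomial time an instance of (3.1) with $n=1$ and $v^*(c)=\min_{z\in\{0,1\}^M}V(z)$.*

*(ii) Every instance of (3.1) can be solved exactly in time $N^{O(\kappa(n+\kappa))}\operatorname{poly}(L)$.*

### 3.1 Many Inversions Give Hardness.

*Proof of Theorem 3.1(i).* The proof has three steps.

**Step I. Pairing the positions.** Start with the list $1,\dots,N$. While two adjacent positions $j<l$ of the current list have $c_j>c_l$, delete both. The remaining weights are nondecreasing, so at least $\kappa/2$ pairs are deleted. After adding unused binary variables to (2.1), we may assume that there are exactly $M$ pairs.

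Number the pairs $(j_a,l_a)$, $a\in[M]$, in reverse order of deletion. Put

$$\gamma_a=c_{j_a}-c_{l_a},\qquad\gamma=\min_a\gamma_a,\qquad\tau=\gamma/8,\qquad B=\lceil48/\gamma\rceil,\qquad A_a=KB^{M+1-a}.$$

We assign to the $N$ positions disjoint intervals, ordered like the positions. A position $j$ that was never deleted receives the single point $4jA_1$. Then reinsert the pairs for $a=1,\dots,M$. The two positions of pair $a$ are adjacent when inserted, and they receive

$$[b_a-A_a,\ b_a-\tau A_a]\qquad\text{and}\qquad[b_a+\tau A_a,\ b_a+A_a].$$

Here $b_a$ lies $2A_a$ above the interval of the preceding position. If there is no preceding position, it lies $2A_a$ below the interval of the next one, or at zero if the list is empty.

Before pair $a$ is inserted, all gaps between intervals have length at least $4A_a$. This is true for $a=1$. If it holds for $a$, then the pair fits, and the new gaps have length at least $2\tau A_a\ge4A_{a+1}$.

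**Step II. The weighted sum of the offsets.** For $r\in[-1,1]^M$, define offsets

$$o_{j_a}(r)=b_a-A_ar_a,\qquad o_{l_a}(r)=b_a+A_ar_a,$$

and let $o_j(r)=4jA_1$ for unpaired $j$. Let $\Psi(r)=\sum_jc_jo_{(j)}(r)$, where the offsets are sorted, and let $C=\sum_jc_jo_j(0)$.

If $|r_a|\ge\tau$ for all $a$, each interval of Step I contains exactly one offset. Therefore

$$\Psi(r)=C-\sum_a\gamma_aA_a|r_a|.\tag{3.2}$$

For general $r$, move each $r_a$ with $|r_a|<\tau$ to a nearest point of $\{-\tau,\tau\}$. A weighted average of sorted entries is 1-Lipschitz in the maximum norm, so

$$\Psi(r)\ge C-\sum_a\gamma_aA_a\max\{|r_a|,\tau\}-\tau\sum_{a:\,|r_a|<\tau}A_a.\tag{3.3}$$

**Step III. The scenarios.** For $i\in[N]$ and $x\in[-1,1]$, let

$$Q_i(x)=\min_{(y,z,r)\in\mathcal Y(x)}\Big\{V(z)+\sum_a\gamma_aA_ay_a+o_i(r)-C\Big\}.$$

After $r$ is substituted, the coefficient of $y_a$ differs from $\gamma_aA_a$ by at most $4A_a/B$. It thus lies in $[\gamma A_a/2,\,3A_a/2]$. Consecutive coefficients have ratio at least $\gamma B/3\ge16$, and the last is at least $3K$. By Lemma 2.1(ii),

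$$\rho_c(x)=V(z(x))+\sum_a\gamma_aA_ay_a(x)+\Psi(r(x))-C.$$

By (3.2), $\rho_c(x_S)=V(1_S)$ for every $S\subseteq[M]$.

For a general $x$, put $\zeta_a=y_a(x)-|r_a(x)|=\min\{z_a(x),1-z_a(x)\}\le1/2$ and apply (3.3). An index with $|r_a(x)|\ge\tau$ contributes $\gamma_aA_a\zeta_a$ to the lower bound. Any other index contributes

$$A_a\left(\gamma_a(\tfrac12-\tau)-\tau\right)\ge\gamma A_a/4\ge\gamma A_a\zeta_a/2.$$

Let $\hat z$ be a binary vector nearest to $z(x)$. Since $\gamma A_a/2\ge K$, we obtain

$$\rho_c(x)\ge V(z(x))+K\|z(x)-\hat z\|_1\ge V(\hat z).\qquad\square$$

### 3.2 Few Inversions Give an Exact Algorithm.

For a permutation $\pi$ of $[N]$, consider the linear program

$$\mathrm{LP}(c,\pi):\quad\min_{x\in\mathcal X,\,t}\Big\{\sum_{j:\,c_j>0}c_jt_j:\ Q_{\pi(i)}(x)\le t_j\ \text{ whenever }i\le j\text{ and }c_j>0\Big\}.$$

Each feasible point has objective value at least $\rho_c(x)$. Equality is achievable when $\rho_c(x)$ is finite and $\pi$ sorts the costs at $x$. So $v^*(c)$ is the least of these values, and it is attained.

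By the standard bounds for linear programs [20], we can compute an integer $R=2^{\operatorname{poly}(L)}$ with two properties. Every finite $Q_i(x)$ with $x\in\mathcal X$ lies in $[-R,R]$. Every finite value of $\mathrm{LP}(c,\pi)$ is a rational number with denominator at most $R$.

We also need the following well-known fact [2, 4].

**Lemma 3.2.** *Order the points of a polytope $Z\subseteq\mathbb R^d$ by a linear function, breaking ties lexicographically. If finitely many closed convex subsets of $Z$ have a common point, then their least common point is also the least point of the intersection of $Z$ with at most $d$ of them.*

*Proof.* The points of $Z$ that precede the least common point form a convex set. Adding this set to the family makes the intersection empty. By Helly's theorem, some subfamily with at most $d+1$ members has empty intersection. The added set must be one of them. □

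*Proof of Theorem 3.1(ii).* We may assume that $v^*(c)<\infty$, since otherwise every decision is optimal. The proof has three steps.

**Step I. Decomposing the weights.** Compute a set $E$ of $\kappa$ positions outside which $c$ is nondecreasing. Let $\theta_1\le\dots\le\theta_\kappa$ be the weights on $E$, with $\theta_0=0$ and $\theta_{\kappa+1}=1$. Then $c$ is the sum of the layers

$$c^s_j=\min\{(c_j-\theta_s)_+,\ \theta_{s+1}-\theta_s\},\qquad s=0,\dots,\kappa.$$

Each layer is nondecreasing outside $E$. On $E$, each of its entries is zero or the maximum possible value $\theta_{s+1}-\theta_s$.

Lower every positive entry on $E$ to the value at the nearest position to its left outside $E$, or to zero if there is none. Collect the removed amounts position by position. This writes $c$ as a sum of at most $2\kappa+1$ nonnegative vectors $b$ of two kinds:

(a) $b=\lambda e_j$;

(b) $b$ vanishes on a set $J$ with $|J|\le\kappa$ and is nondecreasing outside $J$.

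Defining $\rho_b$ as in (3.1), we have $\rho_c=\sum_b\rho_b$.

**Step II. Convex witnesses.** For each $b$ we construct a family $\mathcal F_b$ of at most $N^\kappa$ convex functions such that

$$\text{for all }x,x'\in\mathcal X\text{ there is }F\in\mathcal F_b\text{ with }F(x)\le\rho_b(x)\text{ and }\rho_b(x')\le F(x').\tag{3.4}$$

For kind (a), take the functions $\lambda Q_i$. Some scenario is among the $j$ cheapest at $x$ and among the $N-j+1$ costliest at $x'$. This gives (3.4).

For kind (b), take one function $F_I$ for each $I\subseteq[N]$ with $|I|=|J|$. It removes the scenarios in $I$, sorts the others, and applies the nondecreasing weights $(b_j)_{j\notin J}$. This function is a nonnegative combination of sums of largest costs. The sum of the $l$ largest equals

$$\min_\beta\Big\{l\beta+\sum_{i\notin I}(Q_i(x)-\beta)_+\Big\}.$$

Hence $F_I$ is convex, and its epigraph has an extended linear description of polynomial size.

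To prove (3.4), rank the scenarios from cheapest to costliest at $x$ and at $x'$, breaking ties arbitrarily. Define two transversal matroids on $[N]$. In the first, scenario $i$ may be matched to $j\in J$ if its rank at $x$ is at least $j$. In the second, it may be matched to $j\in J$ if its rank at $x'$ is at most $j$. By the matroid intersection theorem [6], the largest common independent set has size

$$\min_{U\subseteq[N]}\left\{\operatorname{rk}_1(U)+\operatorname{rk}_2([N]\setminus U)\right\}.$$

Fix $U$. For $j\le|U|$, the $j$th cheapest member of $U$ at $x$ has rank at least $j$. For $j>|U|$, the $(j-|U|)$th cheapest member of $[N]\setminus U$ at $x'$ has rank at most $j$. So the displayed minimum is at least $|J|$, and there is a common independent set $I$ of size $|J|$.

Removing entries of higher rank leaves a sorted list that is entrywise no larger. Therefore $F_I(x)\le\rho_b(x)$ and $\rho_b(x')\le F_I(x')$.

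**Step III. Enumeration.** Introduce a variable $t_b\in[-R,R]$ for each $b$, and order the points $(x,t)$ by $\sum_bt_b$ as in Lemma 3.2. Consider the constraints $F(x)\le t_b$ for $F\in\mathcal F_b$. For each feasible set of at most $n+2\kappa+1$ such constraints, compute its least point by linear programming. Among the decisions found, return one with the smallest $\rho_c$. The running time is as claimed.

Let $x^*$ be optimal, and put $t_b^*=\rho_b(x^*)$. Let $(\hat x,\hat t)$ be the least point satisfying all the constraints that $(x^*,t^*)$ satisfies. By Lemma 3.2, the enumeration finds it. Applying (3.4) to $x^*$ and $\hat x$ gives $\rho_b(\hat x)\le\hat t_b$ for each $b$. Hence

$$\rho_c(\hat x)\le\sum_b\hat t_b\le\sum_bt_b^*=v^*(c).\qquad\square$$

### 3.3 The Dichotomy.

A probability measure $\mu$ on $[0,1]$ defines the distortion risk measure $\int\mathrm{VaR}_u\,\mu(du)$, where $\mathrm{VaR}_u$ is the lower $u$-quantile and $\mathrm{VaR}_0$ is the minimum. On $N$ equally likely scenarios this is (3.1) with

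$$c^N_1=\mu\big([0,\tfrac1N]\big),\qquad c^N_j=\mu\big((\tfrac{j-1}N,\tfrac jN]\big)\quad(j\ge2).$$

**Theorem 3.3.** *Fix a measure $\mu$ consisting of a density $\omega$ and finitely many atoms. Suppose that $c^N$ is rational and computable in time polynomial in $N$.*

*(i) If $\omega$ agrees almost everywhere with a nondecreasing function, then (3.1) is solvable in polynomial time for every fixed $n$.*

*(ii) Otherwise, it is NP-hard to distinguish $v^*(c^N)=0$ from $v^*(c^N)=1$, even for $n=1$.*

*Proof.* (i) Deleting the cells that contain atoms leaves nondecreasing weights. So $\kappa(c^N)$ is bounded, and Theorem 3.1(ii) applies.

(ii) We claim that $\kappa(c^N)\ge\alpha N$ for some $\alpha>0$ and all large $N$. Let $\omega_N$ be the step function obtained by averaging $\omega$ over the $N$ cells. Then $\omega_N\to\omega$ in $L^1$.

Suppose that $\kappa(c^N)/N\to0$ along a subsequence. Along it, $\omega_N$ is nondecreasing outside a set whose measure tends to zero. Pass to a further subsequence along which these measures are summable and $\omega_N\to\omega$ almost everywhere. By the Borel–Cantelli lemma, $\omega$ is nondecreasing on a set of full measure, a contradiction.

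A formula with $m$ variables can therefore be encoded with $N=O(m)$. Apply Theorem 3.1(i) to the clause program from Corollary 2.3(i), with $M=m$. □

For FCVaR, $\mu$ is uniform on $[0,1-\varepsilon]$. For WCVaR, it is Lebesgue measure on that interval plus an atom of mass $\varepsilon$ at $1-\varepsilon$. For the In-CVaR of [10], it is uniform on an interval $[\alpha,\beta]$. All three fall under part (ii) when the parameters are rational and $\beta<1$. In contrast, any mixture of the mean, CVaR and finitely many quantiles falls under part (i), although it need not be convex.

### 3.4 The Huber-skip Alternative.

The remaining model of [8] is not a distortion risk measure. For a given $H$, it minimizes a linear first-stage cost plus $\frac1N\sum_i\min\{Q_i(x),H\}$. Its threshold lies one dimension higher.

**Proposition 3.4.** *The HCVaR problem is solvable in polynomial time for $n=1$ and is NP-hard for $n=2$.*

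*Proof.* For $n=1$, we argue as in [11]. Compute the intervals $\{x:Q_i(x)\le H\}$ by linear programming. They determine at most $4N+1$ sets of untruncated scenarios, and each set requires one linear program.

For $n=2$, take the functions (2.4) with $h=M$. Choose $H\ge\max_x|G(x)|$ and let $\mathcal X=[-1,1]\times[-H,H]$. Use zero first-stage cost and the $M+1$ scenario costs

$$\max\{G(x_1),x_2\}\qquad\text{and}\qquad H+\frac{Q_i(x_1)-x_2}{M}\quad(i\in[M]).$$

All are values of linear programs, and the first never exceeds $H$. The sum of the truncated costs is

$$MH+\min_{S\subseteq[M]}\Big\{G_S(x_1)+\big(x_2-G(x_1)\big)_++\frac{|S|}M\big(G(x_1)-x_2\big)\Big\}.$$

The last two terms have a nonnegative sum, which vanishes at $x_2=G(x_1)$. By (2.6), the minimum over $\mathcal X$ is $MH+\min_SV(1_S)$. This determines the value of (2.1). □

## 4 One More Outlier Restores Tractability.

The preceding lower bounds hold the trimming level exactly fixed. We now show that, in fixed dimension, a small relaxation of that level removes the difficulty with no increase in cost.

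Let $\ell$ be the largest index with $c_\ell>0$. For a rational $\delta\in(0,c_\ell]$ with $\delta<1$, define

$$c'=\frac{c-\delta e_\ell}{1-\delta}.$$

This discards weight $\delta$ from the worst retained rank. For FCVaR, $c'$ is the FCVaR with parameter $\varepsilon+\delta(1-\varepsilon)$. When $h\ge2$, the choice $\delta=1/h$ discards exactly one more scenario.

**Theorem 4.1.** *For every instance of (3.1), one can compute in time $(L/\delta)^{O(n)}$ a decision $\hat x\in\mathcal X$ with $\rho_{c'}(\hat x)\le v^*(c)$.*

*Proof.* Assume that $v^*(c)<\infty$, and let $x^*$ be optimal. Choose $R$ as in Section 3.2 for both $c$ and $c'$. Put $\eta=\delta/2$ and $\tau=1/(3R^2)$. The proof has three steps.

**Step I. Candidates for a target value.** For $v\in[-R,R]$, let

$$\mathcal T_v=\{v\}\cup\{v\pm\tau(1+\eta)^j:\ 0\le j\le J\},$$

where $J$ is the least integer with $\tau(1+\eta)^J\ge2R$. The function $\psi(t)=t+\eta|t-v|$ is increasing. Every $t\in[-R,R]$ has some $t'\in\mathcal T_v$ with $t\le t'\le\psi(t)+\tau$.

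Consider the constraints $Q_i(x)\le t$ for $i\in[N]$ and $t\in\mathcal T_v$. For each feasible set of at most $n$ such constraints, compute its lexicographically least point in $\mathcal X$. This gives $(L/\delta)^{O(n)}$ candidates. By Lemma 3.2, one candidate $x'$ satisfies every such constraint that $x^*$ satisfies. Hence

$$Q_{(j)}(x')\le\psi\big(Q_{(j)}(x^*)\big)+\tau\qquad(j\le\ell).\tag{4.1}$$

**Step II. The discarded weight pays for the rounding.** Suppose that $v\ge v^*(c)$, and put $t_j=Q_{(j)}(x^*)-v$ for $j\le\ell$. We claim that

$$\sum_{j\le\ell}c'_j\left(t_j+\eta|t_j|\right)\le0.\tag{4.2}$$

If $t_\ell\le0$, every term is nonpositive. Otherwise, let $P=\sum_jc_j(t_j)_+\le t_\ell$. Since $\sum_jc_jt_j\le0$, we have $\sum_jc_j(-t_j)_+\ge P$. The left side of (4.2), multiplied by $1-\delta$, is then at most

$$(1+\eta)P-(1-\eta)P-\delta t_\ell=\delta(P-t_\ell)\le0.$$

Say that $v$ *passes* if some candidate has $\rho_{c'}\le v+\tau$. By (4.1) and (4.2), every $v\in[v^*(c),R]$ passes.

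**Step III. Bisection.** Start with the interval $[-R,R]$. Replace its upper end by the midpoint if the midpoint passes, and its lower end otherwise. The upper end always passes, and the lower end never exceeds $v^*(c)$. Once the length is at most $\tau$, we hold a candidate $x'$ with $\rho_{c'}(x')\le v^*(c)+2\tau$.

Let $\pi$ sort the costs at $x'$, and let $\hat x$ solve $\mathrm{LP}(c',\pi)$. The value of this program is less than $v^*(c)+R^{-2}$. Both this value and $v^*(c)$ have denominators at most $R$, so the value is at most $v^*(c)$. It is also an upper bound on $\rho_{c'}(\hat x)$. □

We add three remarks on Theorem 4.1.

(i) It requires neither relatively complete recourse nor a sign condition on the costs.

(ii) The dependence on $1/\delta$ cannot be replaced by a polynomial in $\log(1/\delta)$ unless $\mathrm P=\mathrm{NP}$. In Corollary 2.3(i) all costs lie in $[-R,R]$, so an exponentially small $\delta$ gives $|\rho_{c'}-\rho_c|<1/3$ everywhere.

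(iii) Step I with $v=0$ gives a candidate with $\rho_c\le(1+\eta)v^*(c)+\tau$ when the costs are nonnegative. It gives a small additive error when they are polynomially bounded. The gap in Corollary 2.3(i) therefore relies on costs of both signs and of superpolynomial magnitude.

## 5 Conclusion.

A favorable two-stage linear program with one first-stage variable is as general as the mixed-integer program used to solve it. Among distortion risk measures with a density and finitely many atoms, exact optimization in fixed dimension is polynomial precisely when the density is nondecreasing, assuming $\mathrm P\ne\mathrm{NP}$. For FCVaR, the difficulty disappears when one more scenario may be discarded.

Two questions remain. Theorem 3.1 does not determine the exact complexity of weight sequences for which $\kappa$ grows slowly with $N$. Our hard instances also use general linear recourse, and we do not know whether network recourse suffices.
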